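# BEYOND THE SHORT CANVAS: A SUPERLINEAR STATE HIERARCHY FOR MASKED DIFFUSION WITH AC⁰ ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A masked diffusion model (MDM) passes tokens between rounds, while a Latent-State MDM passes hidden states. Known unconditional separations between the two need a canvas much shorter than the input, or a rule against writing anything but correct answers. Here we remove both restrictions, in the model where each round is a polynomial-size AC⁰ circuit of fixed depth. For every depth $d\ge2$ and every $0<\varepsilon<1$, we give an explicit task that a Latent-State MDM with $n^{\varepsilon}$ bits per position solves in at most nine rounds without padding. An MDM with $O(n)$ writable tokens needs $\Omega(\log n/\log\log n)$ rounds to beat guessing by a constant margin, even with arbitrary rewriting, a polynomial vocabulary and any polynomial model size. Polylogarithmic latent width suffices against any fixed number of rounds. The separation is one case of a hierarchy that holds at every polynomial state size. Counting canvases is useless at this scale. We show instead that, on a random set from a combinatorial design, the whole multi-round computation is sandwiched between two circuits only four layers deeper than one round. A larger order of growth in the round bound, for canvases of size $n^a$ with $a>1$, would imply size-$n^a$ lower bounds for logarithmic-depth circuits.

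## 1 INTRODUCTION

"*We can know more than we can tell.*"
Michael Polanyi

An MDM computes a hidden vector at every position, writes tokens, and discards the vectors. Several recent architectures keep some of this information instead (Hersche et al., 2026; Jo et al., 2026; Xia et al., 2026). *Rethinking Reasoning Through Masks* (Anonymous, 2026) gives them a common formal model, the **Latent-State MDM** (LS-MDM). It argues that the state passed between rounds is a resource in its own right, one that larger models, better planners and stronger revision cannot replace.

That paper proves two kinds of separation. The first shows that parity requires the product of rounds and writable positions to be $\Omega(n^{1/(d+1)})$. This says nothing once the canvas is as long as the input. The second allows a long canvas but requires every written token to be a correct answer, which forbids the trial and error that revision is meant to permit. The central case is therefore open:

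*Does latent state still help when the canvas is as long as the input, or polynomially longer,
and the model may write anything on it?*

We prove that it does, in the same AC⁰ round model. A linear canvas needs $\Omega(\log n/\log\log n)$ rounds for a task that an LS-MDM with $n^\varepsilon$ bits per position solves in constantly many (Theorem 1). More generally, for every polynomial state budget $S^*\ge n$, there is a task that $S^*$ bits solve in constantly many rounds and on which any $T$-round model of depth $d$ needs $S^*/(\log n)^{O(dT)}$ bits (Theorem 3). The model's size affects this bound only through its logarithm.

To our knowledge these are the first unconditional superlinear lower bounds on cross-round state that allow unrestricted rewriting and arbitrary polynomial model size. Earlier bounds for diffusion models and looped Transformers stop below linear state, assume a complexity conjecture, or limit the size of the network. Section A compares them.

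The proof needs a new way to collapse rounds. A canvas of $n$ bits can hold the entire input, so it can follow exponentially many trajectories. We show that, on a suitable random set of coordinates, each bit of the trajectory is close to a function of constantly many input bits. One shallow circuit can then predict the whole trajectory and check its prediction (Theorem 2).

## 2 BACKGROUND

We use the model of Anonymous (2026). The input $x\in\{0,1\}^n$ is read-only and available in every round. An MDM also has a **canvas** of writable positions, consisting of the output region and any padding. A monotonic model, $\mathrm{MDM}_{\mathrm{mono}}$, writes each position once. A revision-capable model, $\mathrm{MDM}_{\mathrm{rev}}$, may overwrite or remask any position at any time. An LS-MDM carries $w$ bits at every position. It has a constant-depth initializer and readout, which are not counted as rounds.

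In the **AC⁰ round model**, each round, including the planner, is a polynomial-size circuit of AND and OR gates with unbounded fan-in and fixed depth $d$. Different rounds may use different circuits. The model is motivated by constant-precision Transformers (Li et al., 2024), and it is an assumption of every lower bound below.

Our lower bounds use only four parameters. An **$(S,T,d,s)$-machine** carries $S$ bits through $T$ rounds, each of depth $d$ and size $s$. An MDM with $N$ writable positions and a polynomial vocabulary is such a machine with $S=O(N\log n)$. Section B.1 gives the formal definition, including randomized decoding.

## 3 WHEN THE CANVAS IS LONG

Two things change when the canvas grows.

**Faithfulness becomes fragile.** Anonymous (2026, Theorem 13) shows that a model writing only correct answers cannot output $(x_i\oplus\mathrm{PARITY}(x))_{i\le n}$ in polynomially many rounds. Now append one constant token to the answer. A model that can remask may store the running parity in whether this token is visible. It finishes in $n+1$ rounds and never writes a wrong token. With $n$ constant tokens it finishes in $\lceil\log n\rceil+1$ rounds. A robust separation must therefore allow the canvas to hold arbitrary data.

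**Counting becomes vacuous.** With $S\ge n$, no information needs to be lost between rounds. What a model can lose is work already done on the input. A hard task should therefore have many more useful intermediate results than input bits, each too deep for one round to recompute.

Our task is a search for valid checksums. Arrange the input in a grid with polylogarithmically many rows. A **lane** takes one cell from each row, along a line or a low-degree curve. Cut each lane into $\Theta(\log n)$ blocks. The lane **passes** if every block has even parity, and the task asks whether some lane passes.

There are $Q$ lanes, where $Q$ can be any polynomial in $n$. Any two lanes share fewer than $t$ cells for a constant $t$. Each block is slightly too long for one round to compute its parity. The hard distribution is an equal mixture of uniform grids and grids with one randomly chosen lane made to pass.

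## 4 PRESERVING MANY COMPUTATIONS

An LS-MDM with enough width works on all lanes at once. It copies each lane into its hidden state, repeatedly replaces groups of bits by their XOR, and reads out whether any lane has become zero. A token model with a large enough network can do any one of these steps within a round. It has too little room to pass on the results.

**Theorem 1 (Separation on a full canvas).** *Under the AC⁰ round model, fix $d\ge2$ and $0<\varepsilon<1$. There are a polynomial-time function $f:\{0,1\}^n\to\{0,1\}$ and an input distribution $\mathcal D$ such that, for all large $n$:*

1. *An LS-MDM with no padding and $w=\lceil n^\varepsilon\rceil$ computes $f$ exactly in at most nine rounds of depth $d$.*
2. *Every randomized $\mathrm{MDM}_{\mathrm{rev}}$ with $O(n)$ writable positions, a polynomial vocabulary, depth-$d$ rounds of any polynomial size, and*
$$T\le\frac{\varepsilon\log n}{5d\log\log n}$$
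*has accuracy at most $1/2+o(1)$ on $\mathcal D$.*

*Both claims also hold for the $n$-token answer $(x_i\oplus f(x))_{i\le n}$, with the accuracy bound applying to each token. For each constant $T$, there is also a task for which claim 1 holds with $w=(\log n)^{O(dT)}$ and the accuracy bound holds for $T$ rounds.*

The proof appears in Section B.7. The function $f$ has polynomial-size circuits of depth $O(d)$. The token model is allowed far more total depth than this, as well as any polynomial size, so the obstacle is the interface between its rounds.

The task must depend on $d$, since a sufficiently deep single round simulates nine shallow ones. A single task works against every constant depth if the LS-MDM may use any slowly growing number of rounds. This also follows from Theorem 3.

## 5 WHEN ROUNDS COLLAPSE

Fix the input outside one random lane and view the machine as a function of that lane. If the total state is well below the number of lanes, and the rounds are not too many, the machine behaves almost like a single forward pass.

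**Theorem 2 (Round collapse).** *There is an absolute constant $c_0$, and for each $t\ge2$ a constant $c_t$, with the following property. Take $Q$ subsets of $[n]$, called lanes, any two of which share fewer than $t$ elements. Let $M$ be a deterministic $(S,T,d,s)$-machine with $s\ge\max\{n,S,T,d,2\}$. For every lane $\ell$ and every assignment $v$ outside $\ell$, there are circuits $C^-_{\ell,v}$ and $C^+_{\ell,v}$ of depth at most $d+4$ and size at most $c_ts^2$ such that*
$$C^-_{\ell,v}(y)\le M(y,v)\le C^+_{\ell,v}(y)\qquad\text{for all }y\in\{0,1\}^\ell,$$
*and, for uniform $\ell$, $v$ and $y$,*
$$\mathbb E\big[C^+_{\ell,v}(y)-C^-_{\ell,v}(y)\big]\le\frac{2ST}{Q}\cdot24^t\,(3c_0\log s)^{tdT}.$$

The proof, in Section B.4, has three steps.

**Each state bit serves few lanes.** A state bit is computed by a circuit of depth $dT$. On a typical input, it has a nonzero joint derivative in only $(\log s)^{O(tdT)}$ sets of $t$ coordinates. Each such set lies in at most one lane.

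**On a typical lane, every state bit is simple.** A Boolean function whose $t$-th derivatives rarely survive is close to a function of constantly many coordinates. The error is linear in the derivative count, so we can sum it over all $ST$ state bits.

**One shallow circuit checks the trajectory.** The simple functions predict the state at every round. All $T$ transitions can be checked against these predictions in parallel.

The last step is essential. A lane passes with probability smaller than the approximation error, so the approximation alone says nothing about passing lanes. But the check is itself a shallow circuit, and it cannot tell a passing lane from a uniform one. The predicted trajectory therefore remains correct, with high probability, after a lane is made to pass.

## 6 THE PRICE OF STATE

Round collapse gives a hierarchy at every polynomial scale. The parameter $\rho$ below controls the block length.

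**Theorem 3 (State hierarchy).** *Fix $c\ge1$ and let $t=\lfloor c\rfloor+1$. Let $S^*(n)$ and $\rho(n)$ be positive integers with $n\le S^*\le n^c$ and $\rho=o(\log n/\log\log n)$. There are a Boolean function $f$ and a distribution $\mathcal D$ such that, for all large $n$:*

1. *An LS-MDM with $S^*$ state bits in total computes $f$ in $\rho$ rounds of depth two and polynomial size.*
2. *Fix $d\ge2$ and a polynomial $s(n)$. If $\rho\ge d+6$ and*
$$S\cdot(\log n)^{2tdT+\rho+2}\le S^*,$$
*then every randomized $(S,T,d,s)$-machine has accuracy at most $1/2+O(1/\log n)$ on $\mathcal D$.*

*The function $f$ is computable in polynomial time whenever $S^*$ and $\rho$ are.*

The proof appears in Sections B.5 and B.6.

**Simulating latent state with tokens is nearly as costly as storing it.** Anonymous (2026, Theorem 10) simulates an LS-MDM using $O(nw)$ token positions. For polynomially bounded $w$, Theorem 3 shows that this is optimal in the worst case up to a factor $n^{o(1)}$. This remains true if the simulator uses deeper constant-depth rounds, any polynomial size, and $o(\log n/\log\log n)$ rounds.

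**Revision cannot make up for a polynomial shortfall in padding within few rounds.** The hierarchy also separates token models from each other.

**Corollary 1 (Padding hierarchy).** *Under the AC⁰ round model, fix $a\ge1$, $\varepsilon>0$ and $d\ge2$. Some polynomial-time task is solved by an $\mathrm{MDM}_{\mathrm{mono}}$ with $n^{a+\varepsilon}$ writable positions in $d+7$ rounds of depth two. Every $\mathrm{MDM}_{\mathrm{rev}}$ with $O(n^a)$ writable positions, a polynomial vocabulary and polynomial-size depth-$d$ rounds needs $\Omega(\log n/\log\log n)$ rounds for it.*

## 7 THE LIMIT OF THE BOUND

Short canvases admit polynomial round lower bounds. Long canvases can store an entire circuit, and a standard simulation shows what a stronger bound would entail.

**Proposition 1 (Circuit barrier).** *A function with fan-in-two circuits of polynomial size $N$ and depth $O(\log n)$ is computed by an $\mathrm{MDM}_{\mathrm{mono}}$ with $N$ writable positions in $O(\log n/\log\log n)$ depth-two rounds of polynomial size.*

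The proof appears in Section B.8. Improving Corollary 1 to $\omega(\log n/\log\log n)$ rounds would thus give a polynomial-time function with no logarithmic-depth circuits of size $O(n^a)$. We know of no such bound for any $a>1$. Even the superlinear case was a long-standing problem of Valiant (1977), and the recently reported progress is of order $n\,\mathrm{polylog}\,n$ (see the account in arXiv:2612.22834).

## 8 DISCUSSION

Within the AC⁰ round model, the advantage of latent state survives long canvases, wrong intermediate tokens, random decoding and arbitrary polynomial model size. A canvas that can hold the whole input may still be too small for the partial results computed from it.

The results have limits. They do not cover threshold-circuit rounds, which include log-precision attention and general exact Top-K selection. The full round gap uses latent width $n^\varepsilon$. At polylogarithmic width we defeat any fixed number of rounds, with an exponent that grows with that number, and we prove nothing at width $\Theta(\log n)$. The task is synthetic, and the results concern representation, not learning. The most direct open question is whether one fixed polylogarithmic width gives an unbounded round gap against a linear canvas.

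## A RELATED WORK

**State in diffusion models and looped Transformers.** The closest work is Anonymous (2026), which supplies the model and the question. Its trajectory expansion checks every possible constant trajectory in parallel. We keep the parallel check and apply it to one input-dependent trajectory.

Jiang et al. (2026) and J. Zhang et al. (2026) separate revision from write-once sampling. The latter prove a scratch-space lower bound of $n/\mathrm{polylog}\,n$ for constant-round write-once samplers. H. Zhang (2026) separates loops with polylogarithmic state from chain of thought, assuming $\mathrm P\not\subseteq\mathrm{DSPACE}(\mathrm{polylog}\,n)$, and does not bound state that grows linearly with the context. Compression games for AC⁰ (Chattopadhyay & Santhanam, 2012) also concern messages shorter than the input.

**Padding and width.** Svete & Sabharwal (2026) relate MDMs to padded looped Transformers. Svete et al. (2026) show that width beyond logarithmic adds no expressivity when arbitrary polynomial padding is free. Our results concern a fixed padding budget. Lee et al. (2026) use $k$-clique to show an advantage for masked workspace over a network of bounded size. That argument cannot survive arbitrary polynomial model size, because $k$-clique has a polynomial-size DNF.

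**Techniques.** The lanes are the polynomial design of Nisan & Wigderson (1994). Showing that every gate reacts only to small parts of a planted structure is an idea of Rossman (2008), who uses it to bound total circuit size. Here the circuit is large enough to inspect every lane, and only the state bits are few. Lemma 2 is an elementary variant of the junta theorems of Friedgut et al. (2002) and Kindler & Safra (2002), and its last step is the argument of Nisan & Szegedy (1994). Sandwiching is a standard tool in pseudorandomness (Bazzi, 2009). The only deep result we invoke for the main theorems is Fourier concentration for small-depth circuits (Linial et al., 1993; Tal, 2017).

## B FORMAL MODEL AND PROOFS

### B.1 Conventions

Logarithms are binary. Circuits are nonuniform and have unbounded fan-in AND and OR gates over literals and constants. Size counts gates. The De Morgan dual of a circuit computes its negation with the same size and depth.

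**Definition 1 (Machine).** *A deterministic $(S,T,d,s)$-machine has a fixed initial state $z_0\in\{0,1\}^S$ and transitions*
$$z_\tau=F_\tau(x,z_{\tau-1}),\qquad \tau=1,\dots,T.$$
*Each $F_\tau$ is a circuit of depth at most $d$ and size at most $s$. The output $M(x)$ is a designated bit of $z_T$. A randomized machine is an input-independent distribution over deterministic machines with the same parameters.*

Randomized machines include those whose round circuits read fresh random bits. To view an MDM as a machine, encode each canvas symbol in binary, so that the codes of the answer tokens $0$ and $1$ begin with $0$ and $1$ and agree elsewhere. The output is the first bit of the answer position. It is correct whenever the answer token is correct.

For $g:\{0,1\}^N\to\mathbb R$, write $g=\sum_A\hat g(A)\chi_A$, where $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. Put $W^{\ge\kappa}[g]=\sum_{|A|\ge\kappa}\hat g(A)^2$.

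**Fact 1 (Tal, 2017).** *There is an absolute constant $c_0\ge1$ such that the following holds. If $g:\{0,1\}^N\to\{0,1\}$ has a circuit of depth at most $D$ and size at most $\sigma$, with $\sigma\ge\max\{N,D,2\}$, then for every integer $\kappa\ge1$,*
$$W^{\ge\kappa}[g]\le2\cdot2^{-\kappa/(c_0\log\sigma)^D}.$$

Tal's theorem has exponent $D-1$. We use $D$ to allow for converting a circuit to alternating layers, which adds at most one layer and increases $\sigma$ polynomially. The constant $c_0$ does not depend on $D$.

We also use the elementary fact that a nonzero multilinear polynomial of degree at most $e$ is nonzero on at least a $2^{-e}$ fraction of the Boolean cube.

### B.2 Shallow circuits have few derivatives

For a set $I$ of coordinates, let $1_I$ be its indicator vector. Define
$$\partial_Ig(x)=\sum_{E\subseteq I}(-1)^{|E|}g(x\oplus1_E),\qquad\delta_t(g)=\sum_{|I|=t}\Pr_x[\partial_Ig(x)\ne0],$$
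where $x$ is uniform. These derivatives are taken over the integers, not modulo two.

**Lemma 1.** *If $g$ is Boolean and $W^{\ge\kappa}[g]\le2\cdot2^{-\kappa/L}$ for all $\kappa\ge1$, then $\delta_t(g)\le2(6L)^t$.*

*Proof.* Let $|I|=t$. Then $\partial_I\chi_A=2^t\chi_A$ if $I\subseteq A$, and $\partial_I\chi_A=0$ otherwise. Since $\partial_Ig$ is integer-valued, Parseval's identity gives
$$\Pr[\partial_Ig\ne0]\le\mathbb E[(\partial_Ig)^2]=4^t\sum_{A\supseteq I}\hat g(A)^2.$$
Sum over $I$ and use $\binom at=\sum_{\kappa=t}^a\binom{\kappa-1}{t-1}$. With $\theta=2^{-1/L}$,
$$\delta_t(g)\le4^t\sum_{\kappa\ge t}\binom{\kappa-1}{t-1}W^{\ge\kappa}[g]\le2\cdot4^t\Big(\frac\theta{1-\theta}\Big)^t.$$
Finally, $\theta/(1-\theta)=1/(2^{1/L}-1)\le L/\ln2$, and $4/\ln2<6$. □

### B.3 Few derivatives give a junta

**Lemma 2.** *Let $t\ge2$ and $J=(t-1)2^{t-1}$. For every $h:\{0,1\}^K\to\{0,1\}$ there is a Boolean function $\tilde h$, depending on at most $J$ coordinates, with*
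$$\Pr_y[h(y)\ne\tilde h(y)]\le4^t\delta_t(h).$$

*Proof.* Write $\delta=\delta_t(h)$. If $\delta\ge4^{-(t-1)}$, take $\tilde h=0$. Assume from now on that $\delta<4^{-(t-1)}$.

For a base point $a\in\{0,1\}^K$, expand $h(a\oplus u)$ as a real multilinear polynomial in $u\in\{0,1\}^K$:
$$h(a\oplus u)=\sum_B\alpha_Bu^B,\qquad u^B=\prod_{i\in B}u_i.$$
Let $P_a(u)$ be the sum of the terms with $|B|<t$. For a $t$-set $I$, let $u^{<I}$ be $u$ with all coordinates $i\ge\min I$ set to zero. Then
$$(-1)^t\,\partial_Ih(a\oplus u^{<I})=\sum_{B'\subseteq\{1,\dots,\min I-1\}}\alpha_{I\cup B'}\,u^{B'}.$$
Indeed, the alternating sum cancels each monomial that misses an element of $I$. A monomial containing a coordinate outside $I$ and above $\min I$ vanishes at every point of that sum.

Every $B$ with $|B|\ge t$ is uniquely of the form $I\cup B'$, where $I$ consists of its $t$ largest elements. Hence
$$h(a\oplus u)-P_a(u)=(-1)^t\sum_{|I|=t}u^I\,\partial_Ih(a\oplus u^{<I}).$$
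Choose $a$ and $u$ independently and uniformly. Each point $a\oplus u^{<I}$ is uniform, so the right side is nonzero with probability at most $\delta$. Fix an $a$ for which this bound holds over $u$, and put $P(y)=P_a(y\oplus a)$. Then $P$ has degree less than $t$, and $\Pr[P\ne h]\le\delta$.

The function $P(P-1)$ has degree at most $2(t-1)$. It is nonzero with probability at most $\delta<2^{-2(t-1)}$, so it vanishes on the whole cube. Thus $P$ is Boolean.

If $P$ depends on coordinate $i$, then $\partial_{\{i\}}P$ is nonzero, integer-valued and of degree less than $t$. Therefore $\mathbb E[(\partial_{\{i\}}P)^2]\ge2^{-(t-1)}$. On the other hand,
$$\sum_i\mathbb E[(\partial_{\{i\}}P)^2]=4\sum_A|A|\hat P(A)^2\le4(t-1)\operatorname{Var}P\le t-1.$$
So $P$ depends on at most $J$ coordinates. Take $\tilde h=P$. □

### B.4 Round collapse

*Proof of Theorem 2.* Let $g_{\tau,j}(x)$ be bit $j$ of $z_\tau$ on input $x$. Unrolling the rounds together with their duals computes $g_{\tau,j}$ in depth at most $dT$ and size at most $2sT\le2s^2$. Apply Fact 1 with $\sigma=2s^2$, and then Lemma 1, to obtain
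$$\delta_t(g_{\tau,j})\le2(6L)^t,\qquad L=(3c_0\log s)^{dT}.$$

**Restricting to a lane.** For a lane $\ell$ and an outside assignment $v$, put $h_{\tau,j}(y)=g_{\tau,j}(y,v)$. Each $t$-set lies in at most one lane, so
$$\mathbb E_{\ell,v}\,\delta_t(h_{\tau,j})=\frac1Q\sum_\ell\sum_{\substack{I\subseteq\ell\\|I|=t}}\Pr_x[\partial_Ig_{\tau,j}(x)\ne0]\le\frac{2(6L)^t}Q.$$
For each pair $(\ell,v)$, let $\tilde h_{\tau,j}$ be the function that Lemma 2 gives for $h_{\tau,j}$. Define predicted states by $\tilde z_0=z_0$ and $\tilde z_\tau(y)=(\tilde h_{\tau,j}(y))_{j\le S}$. A union bound over the $ST$ state bits yields
$$\Pr_{\ell,v,y}\big[\tilde z_\tau(y)\ne z_\tau(y,v)\text{ for some }\tau\big]\le\frac{2ST(24L)^t}Q.\tag{1}$$

**Checking the prediction.** For fixed $(\ell,v)$, define
$$V(y)=\bigwedge_{\tau=1}^T\big[F_\tau\big((y,v),\tilde z_{\tau-1}(y)\big)=\tilde z_\tau(y)\big].$$
If the predicted trajectory is the true one, then $V(y)=1$. Conversely, if $V(y)=1$, induction from $\tilde z_0=z_0$ shows that $\tilde z_\tau(y)=z_\tau(y,v)$ for every $\tau$. Thus $V(y)=0$ is exactly the event in (1).

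The function $V$ has the following circuit:

- Two layers compute every $\tilde h_{\tau,j}$ and its negation, each as a DNF with at most $2^J$ terms.
- The next $d$ layers evaluate all the $F_\tau$ and their duals in parallel, with $v$ hardwired.
- Each equality of two bits $p,p'$ is the conjunction of $p\vee\neg p'$ and $\neg p\vee p'$. One OR layer computes these clauses, and one AND gate joins them all.

The depth is at most $d+4$. Since $S,T\le s$, the size is at most $c_ts^2$ with $c_t=2^{J+1}+7$.

**Sandwiching.** Let $\tilde h_{\mathrm{out}}$ be the predicted output bit, and set
$$C^-=V\wedge\tilde h_{\mathrm{out}},\qquad C^+=\neg\big(V\wedge\neg\tilde h_{\mathrm{out}}\big).$$
Each is obtained by adding one wire to the top gate of $V$, and dualizing in the second case. Where $V=1$, both equal $M(y,v)$. Where $V=0$, we have $C^-=0$ and $C^+=1$. Therefore $C^-\le M\le C^+$ everywhere, and $C^+-C^-=1-V$. Inequality (1) completes the proof. □

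### B.5 The task and its latent computation

Take $c,t,S^*,\rho$ as in Theorem 3, and define
$$\lambda=\lceil\log n\rceil,\qquad k=\lambda^\rho,\qquad b=(t+1)\lambda,\qquad K=kb,\qquad Q=\lfloor S^*/K\rfloor.$$
The bound on $\rho$ gives $K=n^{o(1)}$. Let $q$ be the largest prime at most $n/K$. By Bertrand's postulate, $q=n^{1-o(1)}$. Since $t>c$, for large $n$ we have
$$t\le K\le q,\qquad\frac{S^*}{2K}\le Q\le q^t.$$

Identify the first $Kq$ input positions with $\{0,\dots,K-1\}\times\mathbb F_q$. Take the first $Q$ polynomials over $\mathbb F_q$ of degree less than $t$, in lexicographic order. Each polynomial $p$ defines a lane
$$\ell_p=\{(j,p(j)):0\le j<K\}.$$
Distinct polynomials agree at fewer than $t$ points, so distinct lanes share fewer than $t$ positions. Cut each lane into $b$ blocks of $k$ consecutive rows.

**Definition 2 (Checksum search).** *Set $f(x)=1$ if and only if some lane has even parity on all its blocks. Let $\mathcal D_0$ be uniform on $\{0,1\}^n$. To sample $\mathcal D_1$, choose a uniform lane and then a uniform input on which that lane passes. Put $\mathcal D=(\mathcal D_0+\mathcal D_1)/2$.*

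Given $S^*$ and $\rho$, the function $f$ is computable in polynomial time. Also,
$$\Pr_{\mathcal D_1}[f=1]=1,\qquad\Pr_{\mathcal D_0}[f=1]\le Q2^{-b}\le1/n.\tag{2}$$

*Proof of Theorem 3, claim 1.* The initializer copies every lane into the state, using $QK\le S^*$ bits. In each round, divide the surviving bits of each block into groups of $\lambda$, and replace each group by its parity. A parity of $\lambda$ bits has a DNF with $2^{\lambda-1}\le n$ terms, so the round has depth two and polynomial size. After $\rho$ rounds, each block has been reduced to its parity. The readout takes an OR, over lanes, of the AND of the negated block parities. □

### B.6 The lower bound

**Lemma 3.** *Partition $K=kb$ coordinates into blocks $B_1,\dots,B_b$ of size $k$. Let $\mu$ be uniform on the strings with even parity in every block. For every $C:\{0,1\}^K\to\{0,1\}$,*
$$\big|\mathbb E_\mu C-\mathbb EC\big|\le\big(2^b\,W^{\ge k}[C]\big)^{1/2},$$
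*where the second expectation is uniform.*

*Proof.* The density of $\mu$ relative to the uniform distribution is $\prod_{j\le b}(1+\chi_{B_j})$. Hence
$$\mathbb E_\mu C-\mathbb EC=\sum_{\emptyset\ne E\subseteq[b]}\hat C\Big(\bigcup_{j\in E}B_j\Big).$$
The unions are distinct and have size at least $k$. Apply Cauchy–Schwarz. □

*Proof of Theorem 3, claim 2.* By averaging, it suffices to treat a deterministic machine $M$. The hypothesis gives $S\le n^c$ and $T\le c\log n$. We may therefore enlarge the polynomial $s$ so that $s\ge\max\{n,S,T,d,2\}$.

Apply Theorem 2, and let $\eta$ be its bound on the expected gap. For large $n$ we have $6c_0\log s\le(\log n)^2$. Since $T\le2^{tdT}$,
$$T(3c_0\log s)^{tdT}\le(\log n)^{2tdT}.$$
Also $\rho+1\le\log n$ for large $n$, so $K=(t+1)\lambda^{\rho+1}\le3(t+1)(\log n)^{\rho+1}$. Using $1/Q\le2K/S^*$ and the hypothesis on $S$,
$$\eta\le12(t+1)\,24^t\,\frac{S(\log n)^{2tdT+\rho+1}}{S^*}=O(1/\log n).$$

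Each $C^+_{\ell,v}$ has depth at most $d+4$ and polynomial size, and $k\ge\lambda^{d+6}$. Fact 1 gives
$$W^{\ge k}[C^+_{\ell,v}]\le2^{-\Omega(\log^2n)},$$
uniformly in $\ell$ and $v$. Since $b=O(\log n)$, Lemma 3 bounds the difference between its two expectations by some $\gamma=2^{-\Omega(\log^2n)}$. For each $(\ell,v)$, therefore,
$$\mathbb E_{y\sim\mu}M(y,v)\le\mathbb E_\mu C^+\le\mathbb EC^++\gamma\le\mathbb E_yM(y,v)+\mathbb E[C^+-C^-]+\gamma.$$
Averaging over $\ell$ and $v$ gives
$$\Pr_{\mathcal D_1}[M=1]-\Pr_{\mathcal D_0}[M=1]\le\eta+\gamma.$$
Together with (2), this yields
$$\Pr_{\mathcal D}[M=f]\le\frac12\Pr_{\mathcal D_1}[M=1]+\frac12\Big(\Pr_{\mathcal D_0}[M=0]+\frac1n\Big)\le\frac12+O(1/\log n).\qquad\square$$

### B.7 Separations

In the proofs below we may assume that $\varepsilon$ and $a$ are rational for the purpose of computing $S^*$. For irrational exponents, use a slightly smaller rational exponent in the definition of $S^*$. The displayed inequalities have polynomial slack and are unaffected.

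*Proof of Theorem 1.* Apply Theorem 3 with $S^*=n\lceil n^\varepsilon\rceil$, $c=(3+\varepsilon)/2$ and $\rho=d+6$. Then $t=2$.

The latent computation fits in $w=\lceil n^\varepsilon\rceil$ bits at each of the $n$ input positions. A depth-$d$ round performs $\lfloor d/2\rfloor$ of its depth-two stages. It therefore finishes in
$$\big\lceil(d+6)/\lfloor d/2\rfloor\big\rceil\le9$$
rounds. For the long answer, the readout also XORs $f(x)$ with each $x_i$.

The token model has $S=O(n\log n)$. If it predicts the token $x_i\oplus f(x)$, one more round that XORs the prediction with $x_i$ predicts $f$ with at least the same accuracy. Both answer formats are thus covered by Theorem 3 with $T+1$ rounds, provided that
$$O(\log n)\cdot(\log n)^{4d(T+1)+d+8}\le w.\tag{3}$$
For $T\le\varepsilon\log n/(5d\log\log n)$, the left side is at most $n^{4\varepsilon/5+o(1)}$, so (3) holds for large $n$.

For constant $T$, take instead $w=\lambda^{4d(T+1)+d+10}$, $S^*=nw$ and $c=3/2$. Again $t=2$, and (3) holds. □

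*Proof of Corollary 1.* Take $c=a+\varepsilon$, $S^*=\lfloor n^c\rfloor$ and $\rho=d+6$. A monotonic model writes each stage of the parity reduction into fresh positions, reading the first stage directly from the input. It writes the answer in one further round. This takes $d+7$ rounds and at most
$$1+\sum_{r\ge1}QK/\lambda^r\le S^*$$
positions.

The revision model has $S=O(n^a\log n)$. If $T\le\varepsilon\log n/(3td\log\log n)$, then
$$S(\log n)^{2tdT+\rho+2}\le n^{a+2\varepsilon/3+o(1)}\le S^*.$$
Theorem 3 applies. □

### B.8 The circuit barrier

*Proof of Proposition 1.* Assign one writable position to each gate, and let $h=\lfloor\log\log n\rfloor$. In round $r$, write the values of all gates whose depth lies in $((r-1)h,rh]$. Each such value is a function of at most $2^h\le\log n$ inputs or previously written values. It therefore has a DNF with at most $n$ terms. After $O(\log n/h)$ rounds, the output gate has been written. □

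## C EXTENSION TO FIRST-ORDER ITERATION

The hierarchy has a consequence outside diffusion models. Grohe (1996) proved that the arity hierarchy of fixed-point logic is strict on unordered structures. Theorem 3 gives a version for ordered strings, at the cost of a bound on the number of stages.

View a binary string as a structure on $\{0,\dots,n-1\}$ with arbitrary built-in numerical predicates. An **$r$-ary iteration** has finitely many auxiliary relations of arity at most $r$. First-order formulas initialize these relations and update them simultaneously at each stage. A first-order sentence then decides acceptance. The formulas may use any number of variables. We use the equivalence between first-order logic with arbitrary numerical predicates and nonuniform AC⁰ (Immerman, 1987).

**Corollary 2 (Arity hierarchy).** *Fix $r\ge1$, and let $\rho(n)\to\infty$ be integer-valued with $\rho=o(\log n/\log\log n)$. Some property of binary strings is defined by an $(r+1)$-ary iteration with $\rho(n)$ stages, but by no $r$-ary iteration with $o(\log n/\log\log n)$ stages.*

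*Proof.* Take $f$ from Theorem 3 with $S^*=n^{r+1}$, and set $f=0$ at the finitely many lengths where the construction does not apply. Its latent state fits in one $(r+1)$-ary relation. Every stage can use the same update: within each block, bit $j$ becomes the XOR of bits $\lambda j,\dots,\lambda j+\lambda-1$, with out-of-range bits read as zero. The initializer, this update and the readout are in AC⁰, so they are first-order definable.

Conversely, an $r$-ary iteration with $T$ stages is an $(O(n^r),T+2,d,s)$-machine for some constant $d\ge2$ and polynomial $s$. Eventually $\rho\ge d+6$. If $T=o(\log n/\log\log n)$, then
$$O(n^r)\cdot(\log n)^{2td(T+2)+\rho+2}=n^{r+o(1)}\le S^*.$$
By Theorem 3, the iteration does not compute $f$. □
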